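# A Divergence Bound for Warm and Cold Starts in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze an infeasible interior point algorithm whose primal and dual iterates share a Jordan frame, as in the Q method. Suppose that the problem has a complementary solution and that the start is a perfectly centered interior pair. In exact arithmetic, the algorithm reduces the infeasibility and the gap by a factor of order $\epsilon$ in $O\big(1+\ln(1/\epsilon)+\sqrt{\Psi\ln(1/\epsilon)}\big)$ iterations. Here $\Psi$ is a regularized log-determinant divergence between the start and any solution. The constants are absolute, and no Slater, nondegeneracy or strict complementarity condition is needed.

For a warm start with a known bound $D$ on the change of the solution, the usual factor $\sqrt r$, where $r$ is the rank, becomes $\sqrt k$. The number $k-1$ counts the eigenvalues of the old solution that a change of size $D$ can bring to zero. For fixed $\epsilon\le1/2$, an example of rank two shows that the algorithm can need $\Omega(\sqrt\Psi)$ iterations.

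**Key words.** Symmetric cone programming, warm start, infeasible interior point method, Q method, Jordan algebras, iteration complexity.

## 1 Introduction

The Q method [1] keeps the primal and dual variables diagonal in a common frame. Alizadeh and Xia [2] developed it for symmetric cones and proposed two algorithms. The first is an infeasible interior point algorithm in the style of [11], which converges under a nonsingularity hypothesis on its linear systems. The second is a Newton-type algorithm for warm starting. It converges quadratically after a sufficiently small change of the data, if the old solution is nondegenerate and strictly complementary and has distinct nonzero eigenvalues.

This leaves open what an old solution is worth when the change is not small, when the rank of the solution changes, or when the problem is degenerate. One would like the number of iterations to be governed by the error of the start, and not by the size of the problem. We prove a bound of this kind.

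Let $(\bar x,\bar z)$ be an interior pair with $\bar z=\bar\mu\bar x^{-1}$, and let $(x^*,z^*)$ be any solution. In linear programming, put $p_j=x_j^*/\bar x_j+z_j^*/\bar z_j$. In general the $p_j$ are the eigenvalues of the corresponding Jordan algebra element. The start is accurate when they are close to one. With $\ell=\ln(1/\epsilon)$, our algorithm takes at most

$$
1+10\ell+32\sqrt{\ell\,\Psi}\tag{1}
$$

iterations, where

$$
\Psi=\sum_j(q_j-1-\ln q_j),\qquad q_j=\tfrac\epsilon2+\left(1-\tfrac\epsilon2\right)p_j .
$$

Each iteration solves one Newton system with two right-hand sides. The algorithm does not need to know $\Psi$. The bound also covers convex quadratic objectives and monotone linear complementarity problems. It has three main consequences.

- **Warm starts.** Suppose that the new problem has a solution within a known distance $D$ of the old one. Then $O(\sqrt k\ln(3r/\delta))$ iterations give infeasibility at most $\delta D$ and gap at most $\delta D^2$. Here $k-1$ is the largest number of eigenvalues of $x^{\rm old}+z^{\rm old}$ whose squares sum to at most $D^2$. All of $A$, $b$ and $c$ may change.
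- **Cold starts.** From $\bar x=\bar z=\zeta e$ with $\zeta r\ge\operatorname{tr}(x^*+z^*)$, the bound is $O(\sqrt r(\ell+1))$, without a homogeneous embedding.
- **Poor starts.** For a linear objective, the same algorithm applied to the homogeneous model satisfies both (1) and the bound $O(\sqrt r(\ell+1))$. The size of the solution then enters only through the choice of $\epsilon$.

The classical bound $O(\sqrt r\,\ell)$ holds for feasible methods [17] and for homogeneous models [14, 21, 22]. Polynomial bounds are also known for geodesic [15] and smoothing Newton [6] methods. For methods that follow the infeasible central path directly, the standard bound is $O(r\ell)$ [9, 13, 16]. The warm start bounds of Yıldırım and Wright [23] and of Skajaa, Andersen and Ye [18] shorten the logarithm but keep a power of the dimension in front of it. The instance-dependent bounds of [3, 20] also carry such a factor. The curvature integral of [10, 19] has no such factor, but it depends on the whole path. We bound it in terms of the start and one solution.

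Several ingredients are borrowed. The step rule is a form of Gonzaga's largest step rule [8], and inequality (6) below is the usual estimate for infeasible methods. From [3, 20] comes the idea that long steps are possible where each coordinate is nearly constant or nearly proportional to the gap. Mądry [12] pays for short steps with an energy in his work on maximum flow. Chen, Goulart and Jones [5] warm start from a perfectly centered pair built from the old solution. The new ingredient is Theorem 2.1, which gives a potential that pays for all short steps and is bounded by $2\Psi$.

Section 2 studies the infeasible central path and this potential. Section 3 gives the algorithm and proves (1). Warm starts are treated in § 4. Two examples, including the lower bound, are in § 5, and § 6 concludes. The Appendix lists the facts (A1)–(A6) on Jordan algebras that we use.

### Notations

$V$ is a Euclidean Jordan algebra of rank $r$, not necessarily simple. Its identity is $e$, its inner product is $\langle a,b\rangle=\operatorname{tr}(ab)$, and its cone of squares is $Sq$. We write $a\succeq b$ for $a-b\in Sq$, and $a\succ b$ for $a-b\in\operatorname{Int}Sq$.

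Multiplication by $a$ is $L(a)$, and $P(a)=2L(a)^2-L(a^2)$. For symmetric matrices, $P(a)b=aba$. The local norm at $a\succ0$ is $\|h\|_a=\|P(a^{-1/2})h\|$.

For an idempotent $f$, the subalgebra $P(f)V$ is denoted by $V_f$ and its determinant by $\det_f$. For $f=0$ this determinant is $1$. Throughout, $0<\epsilon<1$ and $\ell=\ln(1/\epsilon)$.

## 2 The Infeasible Central Path

This section does not involve any algorithm. In §§ 2.1 we state the problem and prove a lemma on Schur complements. The path is constructed in §§ 2.2 and the potential in §§ 2.3.

### 2.1 Basic Properties

Let $A$ be a surjective linear map on $V$. The optimality conditions of $\min\{\langle c,x\rangle:Ax=b,\ x\succeq0\}$ and its dual are

$$
Ax=b,\qquad A^*y+z=c,\qquad x\succeq0,\quad z\succeq0,\quad\langle x,z\rangle=0 .\tag{2}
$$

Let $\mathcal F_0$ be the set of pairs $(x,z)$ that satisfy the two linear equations for some $y$. It is a translate of a subspace $\mathcal M\subset V\times V$ with

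$$
\dim\mathcal M=\dim V,\qquad\langle\Delta x,\Delta z\rangle\ge0\quad\text{for all }(\Delta x,\Delta z)\in\mathcal M .\tag{3}
$$

From now on, $\mathcal F_0$ may be any translate of any subspace satisfying (3). This includes convex quadratic objectives. A *solution* is a pair $(x^*,z^*)\in\mathcal F_0$ with $x^*,z^*\succeq0$ and $\langle x^*,z^*\rangle=0$. We assume that a solution exists, and we fix one.

Call a pair $(x,z)$ *centered* if $x\succ0$ and $z=\mu x^{-1}$ for some $\mu>0$. *Scaling at* such a pair is the map

$$
(x',z')\mapsto\big(P(x^{-1/2})x',\,P(z^{-1/2})z'\big).
$$

Note that $P(z^{-1/2})=\mu^{-1}P(x^{1/2})$. By (A1), scaling preserves the cone and divides $\langle x',z'\rangle$ by $\mu$, so it preserves (3). It sends $(x,z)$ to $(e,e)$. It sends a centered pair with parameter $\gamma\mu$ to a pair of the form $(w,\gamma w^{-1})$.

The start is a centered pair $(\bar x,\bar z)$ with parameter $\bar\mu$. It need not lie in $\mathcal F_0$. Define

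$$
u=P(\bar x^{-1/2})x^*,\qquad v=P(\bar z^{-1/2})z^*,\qquad p=u+v .\tag{4}
$$

We measure the error of the start in two ways:

$$
\Psi=\operatorname{tr}q-r-\ln\det q\quad\text{with }q=\tfrac\epsilon2e+\left(1-\tfrac\epsilon2\right)p,\qquad H=\|p^{1/2}-e\| .\tag{5}
$$

For an idempotent $f$ and $x\succ0$, let $S_f(x)$ be the inverse of $P(f)x^{-1}$ in the algebra $V_f$. For matrices this is a Schur complement.

**Lemma 2.1** *Let $(x,z)$ be centered and let $f$ be an idempotent. Then $\pi=P(x^{-1/2})S_f(x)$ is an idempotent, and*

$$
P(z^{-1/2})S_{e-f}(z)=e-\pi .
$$

*In particular, $S_f(x)\preceq x$.*

**Proof:** Put $a=S_f(x)$. By (A2), and by (A1) in $V_f$, we have $P(a)x^{-1}=P(a)P(f)x^{-1}=a$. Hence

$$
\pi^2=P(\pi)e=P(x^{-1/2})P(a)x^{-1}=\pi,\qquad\operatorname{tr}\pi=\langle P(f)x^{-1},a\rangle=\operatorname{tr}f .
$$

In the same way, $\pi'=P(z^{-1/2})S_{e-f}(z)$ is an idempotent of trace $r-\operatorname{tr}f$. Since $V_f$ and $V_{e-f}$ are orthogonal,

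$$
\langle\pi,\pi'\rangle=\mu^{-1}\langle a,S_{e-f}(z)\rangle=0 .
$$

Therefore $\|e-\pi-\pi'\|^2=r-2r+r=0$. The last claim follows from $\pi\preceq e$. ∎

### 2.2 The Path

For $0<t\le1$, put

$$
\mathcal F_t=(1-t)\mathcal F_0+t(\bar x,\bar z)+\mathcal M .
$$

The distance from any pair in $\mathcal F_t$ to $\mathcal F_0$ is $t$ times the distance from the start to $\mathcal F_0$.

**Lemma 2.2** *For each $t\in(0,1]$, the set $\mathcal F_t$ contains exactly one centered pair $(x_t,z_t)$ with parameter $t\bar\mu$. This pair depends smoothly on $t$. Put*

$$
G(t)=\langle x^*,x_t^{-1}\rangle+\langle z^*,z_t^{-1}\rangle .
$$

*Then $G(1)=\operatorname{tr}p$. For $0<s<t\le1$ and $\gamma=s/t$,*

$$
\langle x_s,x_t^{-1}\rangle+\langle z_s,z_t^{-1}\rangle\le(1+\gamma)r-(1-\gamma)\big(G(s)-G(t)\big).\tag{6}
$$

**Proof:** Suppose that there are two such pairs for the same $t$. Scaling at one sends the other to some $(w,w^{-1})$. If $w_j$ are the eigenvalues of $w$, then (3) gives

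$$
0\le\langle w-e,w^{-1}-e\rangle=-\sum_j\frac{(w_j-1)^2}{w_j}.
$$

So $w=e$, which proves uniqueness. For $t=1$ the pair is the start, and $G(1)=\operatorname{tr}p$ by (4).

Now suppose that the pairs exist at $s$ and $t$. The pair

$$
(x_s,z_s)-\gamma(x_t,z_t)-(1-\gamma)(x^*,z^*)
$$

lies in $\mathcal M$. Expand the inner product of its two components and divide by $s\bar\mu$. By (3),

$$
0\le r+\gamma r-\langle x_s,x_t^{-1}\rangle-\langle z_s,z_t^{-1}\rangle-(1-\gamma)G(s)+(1-\gamma)G(t).
$$

This is (6).

It remains to prove existence. Let $T$ be the set of $t\in(0,1]$ for which the pair exists. After scaling at that pair, the linearized homogeneous equations ask for an element $(d,-d)$ of a subspace satisfying (3). This square system has only the zero solution. By the implicit function theorem, $T$ is open in $(0,1]$ and the path is smooth on $T$.

Since $G\ge0$, inequality (6) with $t=1$ bounds $x_s$ and $z_s$ for all $s\in T$. For $s$ bounded away from zero, it therefore confines $x_s$ to a compact subset of $\operatorname{Int}Sq$. So $T$ is also closed in $(0,1]$. As $1\in T$, we get $T=(0,1]$. ∎

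### 2.3 A Potential Along the Path

Long steps from $t$ to $\gamma t$ will be possible when each eigenvalue of $x_{\gamma t}$ relative to $x_t$, in the sense of (A3), is close to $1$ or to $\gamma$. The next theorem bounds the total deviation from this pattern.

**Theorem 2.1** *There is a smooth function $E$ on $(0,1]$, with $E(1)=0$, that has the following properties.*

*(a) Let $0<s<t\le1$ and $\gamma=s/t$. Let $g_1,\dots,g_r$ be the eigenvalues of $x_s$ relative to $x_t$, and put $m_j=\max(g_j,\gamma/g_j)$. Then*

$$
E(s)-E(t)\ge\frac{\gamma}{1-\gamma}\sum_{j=1}^r\frac{(m_j-1)^2}{m_j}.\tag{7}
$$

*(b) $E(\epsilon)\le2\Psi$.*

**Proof:** Scale at the start. This changes neither $p$ nor any relative eigenvalue. So we may assume that $\bar x=\bar z=e$, $\bar\mu=1$ and $(x^*,z^*)=(u,v)$.

By (A6), there is an idempotent $f$ with $u\in V_f$ and $v\in V_{f'}$, where $f'=e-f$. Define

$$
a_t=S_f(x_t),\qquad b_t=S_{f'}(z_t),\qquad\Phi(t)=-\ln\det\nolimits_fa_t-\ln\det\nolimits_{f'}b_t ,
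$$

and

$$
E(t)=\Phi(t)-G(t)+\operatorname{tr}p .
$$

This function is smooth and $E(1)=0$.

*Part (a).* Apply (A4) in $V_f$ to $a_s$ and $P(f)x_t^{-1}$, and in $V_{f'}$ to $b_s$ and $P(f')z_t^{-1}$. Adding the two inequalities gives

$$
\Phi(s)-\Phi(t)\ge r-\langle a_s,x_t^{-1}\rangle-\langle b_s,z_t^{-1}\rangle .
$$

Put $g=P(x_s^{1/2})x_t^{-1}$. Its eigenvalues are the $g_j$, and $P(z_s^{1/2})z_t^{-1}=\gamma g^{-1}$. Let $m$ be the element with eigenvalues $m_j$ in the frame of $g$, so that $g\preceq m$ and $\gamma g^{-1}\preceq m$.

Let $\pi$ be the idempotent of Lemma 2.1 at $(x_s,z_s)$. Then

$$
\langle a_s,x_t^{-1}\rangle+\langle b_s,z_t^{-1}\rangle=\langle\pi,g\rangle+\langle e-\pi,\gamma g^{-1}\rangle\le\operatorname{tr}m .
$$

Hence $\Phi(s)-\Phi(t)\ge\sum_j(1-m_j)$.

The left side of (6) equals $\operatorname{tr}(g+\gamma g^{-1})=\sum_j(m_j+\gamma/m_j)$. Combining the two estimates,

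$$
E(s)-E(t)\ge\sum_j\left[1-m_j+\frac{m_j+\gamma/m_j-1-\gamma}{1-\gamma}\right].
$$

The bracket simplifies to $\dfrac{\gamma(m_j-1)^2}{(1-\gamma)m_j}$, which proves (7).

*Part (b).* Take $t=\epsilon$ and $\sigma=t/2$, and omit the argument $t$ from $\Phi$, $G$ and $E$. Put

$$
W=\langle f,x_t^{-1}\rangle+\langle f',z_t^{-1}\rangle .
$$

Since $z_t=tx_t^{-1}$,

$$
tW=\operatorname{tr}x_t+\operatorname{tr}z_t-\langle f,x_t\rangle-\langle f',z_t\rangle .
$$

By Lemma 2.1 and (A4),

$$
\langle f,x_t\rangle+\langle f',z_t\rangle\ge\operatorname{tr}a_t+\operatorname{tr}b_t\ge r-\Phi .
$$

By (6) for the parameters $t$ and $1$,

$$
\operatorname{tr}x_t+\operatorname{tr}z_t\le(1+t)r-(1-t)(G-\operatorname{tr}p).
$$

These three relations give

$$
W\le r+G-\operatorname{tr}p+E/t .
$$

The element $q$ is the sum of $\sigma f+(1-\sigma)u\in V_f$ and $\sigma f'+(1-\sigma)v\in V_{f'}$. Apply (A4) to the first summand and $P(f)x_t^{-1}$, and to the second summand and $P(f')z_t^{-1}$. This yields

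$$
\ln\det q+\Phi\le(1-\sigma)G+\sigma W-r\le G+\sigma(r-\operatorname{tr}p)+\tfrac12E-r .
$$

Since $\operatorname{tr}q=\operatorname{tr}p+\sigma(r-\operatorname{tr}p)$, this rearranges to $E\le\Psi+\frac12E$. ∎

The same potential bounds the curvature integral of Sonnevend, Stoer and Zhao [19]. This consequence is not needed later.

**Corollary 2.1** *Let $h_t=tP(x_t^{-1/2})\,dx_t/dt$ be the scaled tangent of the path. Then*

$$
\int_\epsilon^1\|h_t(e-h_t)\|^{1/2}\,\frac{dt}t\le\frac\ell2+\sqrt{2\ell\Psi}.
$$

**Proof:** By (A3) the integrand is invariant under scaling, so we keep the normalization of the last proof. Write $h=h_t$, and let $\pi$ be the idempotent of Lemma 2.1 at $(x_t,z_t)$. Differentiating $z_t=tx_t^{-1}$ shows that the scaled dual tangent is $e-h$. By (A1),

$$
-t\Phi'(t)=\langle\pi,h\rangle+\langle e-\pi,e-h\rangle .
$$

Inequality (6) can be written as $(t-s)(G(s)-G(t))\le\langle x_s-x_t,z_s-z_t\rangle$. Dividing by $(t-s)^2$ and letting $s\to t$ gives $-tG'(t)\le\langle h,e-h\rangle$. With $d=e-h-\pi$, it follows that

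$$
-tE'(t)\ge\langle\pi,h\rangle+\langle e-\pi,e-h\rangle-\langle h,e-h\rangle=\|d\|^2 .
$$

Also $h(e-h)=(I-2L(\pi))d-d^2$, whose norm is at most $\|d\|+\|d\|^2\le(\frac12+\|d\|)^2$. Now integrate, and use the Cauchy–Schwarz inequality and Theorem 2.1(b). ∎

## 3 An Infeasible Interior Point Algorithm

The algorithm is stated in §§ 3.1 and analyzed in §§ 3.2. In §§ 3.3 we apply it to the homogeneous model.

### 3.1 The Algorithm

An iterate consists of a number $t$ and a centered pair $(x,z)$ with parameter $\mu=t\bar\mu$. In particular, $x$ and $z$ share a Jordan frame. For $0<\gamma\le1$, the Newton system aimed at the parameter $\gamma t$ is

$$
(x+\Delta x,\,z+\Delta z)\in\mathcal F_{\gamma t},\qquad d_x+d_z=(\gamma-1)e,\tag{8}
$$

where $d_x=P(x^{-1/2})\Delta x$ and $d_z=P(z^{-1/2})\Delta z$. As in the proof of Lemma 2.2, this system has a unique solution. The solution is affine in $\gamma$, so two right-hand sides determine it for all $\gamma$.

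Call $\gamma$ *admissible* if

$$
\|d_xd_z\|\le\gamma/10 .\tag{9}
$$

After squaring, this is a polynomial inequality of degree at most four in $\gamma$.

**Largest Step Algorithm**

Set $t=1$, $x=\bar x$ and $z=\hat z=\bar z$.

**Do until** $t=\epsilon$:

1. Solve (8), with $\gamma$ as a parameter.
2. Take the smallest admissible $\gamma\in[\epsilon/t,1]$.
3. Set $\hat z\leftarrow z+\Delta z$, $\ x\leftarrow x+\Delta x$ and $t\leftarrow\gamma t$.
4. Set $z\leftarrow t\bar\mu x^{-1}$.

**End.** Return $(x,\hat z)$.

**Remark 3.1** Let $\lambda_j$ and $\omega_j$ be the eigenvalues of $x$ and $z$. In the Peirce decomposition for their frame, the last equation of (8) reads

$$
\omega_j\Delta\lambda_j+\lambda_j\Delta\omega_j=\gamma\mu-\lambda_j\omega_j,\qquad\Delta z_{jk}=-\frac{\mu}{\lambda_j\lambda_k}\Delta x_{jk}.
$$

For $\lambda_j\ne\lambda_k$, the last coefficient equals $(\omega_k-\omega_j)/(\lambda_k-\lambda_j)$. So at a regular iterate, (8) has the linear operator of the Q method [2, (5)]. The update is different: we take the frame of $x+\Delta x$, whereas [2] rotates the old frame by an exponential. For this reason multiple eigenvalues cause no difficulty here.

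### 3.2 Convergence Results

We first show that the iterates stay near the path.

**Lemma 3.1** *Initially and after each iteration, $(x,\hat z)\in\mathcal F_t$, $x\succ0$ and $\|\hat z-z\|_z\le1/10$. Consequently*

$$
0.9z\preceq\hat z\preceq1.1z,\qquad\|x_t-x\|_x\le1/9 .
$$

**Proof:** The first three claims hold initially. Consider an iteration, and scale at its pair $(x,z)$.

The elements $X=e+d_x$ and $Z=e+d_z$ have sum $(1+\gamma)e$, so they share a frame. By (9), their product $XZ=\gamma e+d_xd_z$ has positive eigenvalues. Hence $X\succ0$ and $Z\succ0$. In this scaling the new $x$, $\hat z$ and $z$ are $X$, $Z$ and $\gamma X^{-1}$, and

$$
\|Z-\gamma X^{-1}\|_{\gamma X^{-1}}=\|XZ/\gamma-e\|\le1/10 .
$$

By (A3), the three claims are preserved. The order relations follow from the third.

For the last bound, scale at the current pair. Then $(x_t,z_t)$ becomes $(w,w^{-1})$, and $(x,\hat z)$ becomes $(e,e+\eta)$ with $\|\eta\|\le1/10$. Both pairs come from $\mathcal F_t$, so $\langle w-e,w^{-1}-e-\eta\rangle\ge0$. Thus

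$$
\frac{\|w-e\|^2}{1+\|w-e\|}\le\sum_j\frac{(w_j-1)^2}{w_j}\le\frac{\|w-e\|}{10},
$$

which gives $\|w-e\|\le1/9$. ∎

Next we show that a short step can be rejected only if the potential grows along it.

**Lemma 3.2** *At an iterate with parameter $t$, suppose that*

$$
0.9\le\gamma<1,\qquad(1-\gamma)\big(E(\gamma t)-E(t)\big)\le1/500 .
$$

*Then $\gamma$ is admissible.*

**Proof:** For $a\in V$, let $\rho(a)$ be the Euclidean distance from the vector of eigenvalues of $a$ to the set $\{1,\gamma\}^r$. By (A5), $|\rho(a)-\rho(a')|\le\|a-a'\|$. Considering one eigenvalue at a time, we also have

$$
\|(a-e)(a-\gamma e)\|\le\rho(a)\left(\rho(a)+\tfrac1{10}\right).\tag{10}
$$

Put $s=\gamma t$, and take $g=P(x_s^{1/2})x_t^{-1}$ and $m$ as in the proof of Theorem 2.1. By (7),

$$
\frac{\|m-e\|^2}{1+\|m-e\|}\le\frac1{500\gamma}\le\frac1{450}.
$$

So $\|m-e\|\le1/20$. Each $g_j$ equals $m_j$ or $\gamma/m_j$. Since $m_j\ge\sqrt\gamma\ge\gamma$, we have $|\gamma/m_j-\gamma|\le|m_j-1|$. Therefore

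$$
\rho(g)\le1/20,\qquad\lambda_{\max}(g)\le21/20 .
$$

Now replace $x_t$ by the iterate $x$, and put $\hat g=P(x_s^{1/2})x^{-1}$. By (A3) and Lemma 3.1,

$$
\|\hat g-g\|_g=\|P(x_t^{1/2})x^{-1}-e\|=\|x_t-x\|_x\le1/9 .
$$

Hence $\rho(\hat g)\le\frac1{20}+\frac{21}{20}\cdot\frac19=\frac16$.

Scale at $(x,z)$. The pair $(x_s,z_s)$ becomes $(w,\gamma w^{-1})$, and $w$ has the same eigenvalues as $\hat g$ by (A3). So $\rho(w)\le1/6$ and $\lambda_{\min}(w)\ge11/15$.

Put $X=e+d_x$ and $Z=e+d_z$. The pairs $(X,Z)$ and $(w,\gamma w^{-1})$ both come from $\mathcal F_s$. By (3), the elements $X-w$ and $Z-\gamma w^{-1}$ have a nonnegative inner product, so neither is longer than their sum. That sum is

$$
(1+\gamma)e-w-\gamma w^{-1}=-(w-e)(w-\gamma e)w^{-1}.
$$

By (10), its norm is at most $\frac16\cdot\frac4{15}\cdot\frac{15}{11}=\frac2{33}$. It follows that $\rho(X)\le\frac16+\frac2{33}=\frac5{22}$.

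Finally, $d_xd_z=-(X-e)(X-\gamma e)$. Using (10) again,

$$
\|d_xd_z\|\le\tfrac5{22}\left(\tfrac5{22}+\tfrac1{10}\right)<0.075<\gamma/10 .\qquad∎
$$

**Theorem 3.1** *Suppose that (3) holds, that a solution exists, and that the start is centered. Let $\Psi$ and $H$ be given by (5) for any solution. Then the Largest Step Algorithm stops after at most*

$$
1+10\ell+32\sqrt{\ell\,\Psi}\ \le\ 1+10\ell+32(\ell+2)H
$$

*iterations. It returns $(x,\hat z)\in\mathcal F_\epsilon$ with $x,\hat z\succ0$ and $\langle x,\hat z\rangle\le1.1\,\epsilon\,\langle\bar x,\bar z\rangle$.*

**Proof:** By Lemma 3.2, every $\gamma<1$ close enough to $1$ is admissible. The admissible values in $[\epsilon/t,1]$ form a closed set, so Step 2 is well defined. The claims about the output follow from Lemma 3.1.

Consider an iteration $i$ that goes from $t$ to $\gamma t>\epsilon$. Put

$$
\ell_i=\ln(1/\gamma),\qquad E_i=E(\gamma t)-E(t)\ge0 .
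$$

Suppose that both $1-\gamma<1/10$ and $(1-\gamma)E_i<1/500$. By continuity and Lemma 3.2, a slightly smaller $\gamma$ would then be admissible, contrary to Step 2. Since $\ell_i\ge1-\gamma$, we conclude that

$$
10\ell_i+\sqrt{500\,\ell_iE_i}\ge1 .
$$

Over all such iterations, $\sum_i\ell_i\le\ell$. Also $\sum_iE_i\le E(\epsilon)\le2\Psi$ by Theorem 2.1. By the Cauchy–Schwarz inequality, there are at most $10\ell+\sqrt{1000\,\ell\Psi}$ such iterations. One further iteration reaches $t=\epsilon$.

It remains to compare $\Psi$ with $H$. Put $\psi(w)=w-1-\ln w$. For $w\ge1$ we have $\psi(w)\le\frac12(w-1)^2$. For $0<w<1$,

$$
\psi(w)=(1-w)^2\sum_{i\ge0}\frac{(1-w)^i}{i+2}\le(1-w)^2\left(\frac12+\ln\frac1w\right).
$$

Moreover, $\psi(w^2)=(w-1)^2+2\psi(w)$. Apply these with $w=\sqrt{q_j}$, where $q_j$ and $p_j$ are corresponding eigenvalues of $q$ and $p$. We have $q_j\ge\epsilon/2$, and $q_j$ lies between $p_j$ and $1$. Hence

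$$
\psi(q_j)\le\big(2+\ln(2/\epsilon)\big)(\sqrt{q_j}-1)^2\le(\ell+3)(\sqrt{p_j}-1)^2 .
$$

So $\Psi\le(\ell+3)H^2$. As $\sqrt{\ell(\ell+3)}\le\ell+2$, the second bound follows. ∎

**Corollary 3.1** *If $\bar x=\bar z=\zeta e$ and some solution has $\operatorname{tr}(x^*+z^*)\le\zeta r$, then the algorithm takes $O(\sqrt r(\ell+1))$ iterations.*

**Proof:** Here $H^2\le\operatorname{tr}p+r\le2r$. ∎

### 3.3 Protection Against a Poor Start

If the start is much smaller than the solution, $H$ can exceed $\sqrt r$. For problem (2), the homogeneous model [21] removes this risk.

In the algebra $V\oplus\mathbb R$, consider the pairs $\big((x,\tau),(z,\kappa)\big)$ that satisfy, for some $y$,

$$
Ax=\tau b,\qquad A^*y+z=\tau c,\qquad\langle b,y\rangle-\langle c,x\rangle=\kappa .
$$

They form a subspace of dimension $\dim V+1$ on which $\langle x,z\rangle+\tau\kappa=0$. So (3) holds, and we can run the algorithm from the centered pair $\big((\bar x,1),(\bar z,\bar\mu)\big)$.

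**Theorem 3.2** *Suppose that (2) has a solution, and let $p$, $\Psi$ and $\mathcal F_0$ refer to (2). On the homogeneous model, the algorithm takes at most*

$$
1+10\ell+32\min\left\{\sqrt{\ell\,\Psi},\ (\ell+2)\sqrt{r+1}\right\}
$$

*iterations. Its output satisfies $1/\tau\le\frac{10}9(1+\operatorname{tr}p)$. The interior pair $(x,\hat z)/\tau$ has gap at most $1.1\,\epsilon\langle\bar x,\bar z\rangle/\tau^2$, and its distance to $\mathcal F_0$ is $\epsilon/\tau$ times that of $(\bar x,\bar z)$.*

**Proof:** For every $\theta\ge0$, the pair $\theta\big((x^*,1),(z^*,0)\big)$ solves the model. For $\theta=1$, the additional eigenvalue in (4) is $1$, so $\Psi$ is unchanged. For $\theta=0$ we have $H=\sqrt{r+1}$. Theorem 3.1 applies to both solutions and gives the iteration bound.

Let $G$ be the function of Lemma 2.2 for $\theta=1$. Inequality (6) holds with $\theta G$ in place of $G$, and its left side is positive. Letting $\theta\to\infty$ gives $G(\epsilon)\le G(1)$. If $\tau_\epsilon$ is the $\tau$-coordinate of the path at $\epsilon$, then

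$$
1/\tau_\epsilon\le G(\epsilon)\le G(1)=1+\operatorname{tr}p .
$$

By Lemma 3.1, $\tau_\epsilon\le\frac{10}9\tau$ and $\hat z\preceq1.1\,\epsilon\bar\mu x^{-1}$. This proves the bounds on $\tau$ and on the gap.

Finally, the output differs from $\epsilon$ times the start by an element of the model subspace. So $(x,\hat z)-\epsilon(\bar x,\bar z)-(\tau-\epsilon)(x^*,z^*)\in\mathcal M$, which gives the claim on the distance. ∎

## 4 Warm Starting

We now construct a start from an old solution and bound its error $H$. Nothing is assumed about the old data. We use only that $x^{\rm old},z^{\rm old}\succeq0$ and $\langle x^{\rm old},z^{\rm old}\rangle=0$. The pair $(x^*,z^*)$ is a solution of the new problem.

### The Starting Point

By (A6),

$$
x^{\rm old}=\sum_j\lambda_jf_j,\qquad z^{\rm old}=\sum_j\omega_jf_j,\qquad\lambda_j\omega_j=0 .
$$

Choose $\zeta>0$ and a partition of the indices into $I_x$, $I_z$ and $I_0$, with $\lambda_j>0$ on $I_x$ and $\omega_j>0$ on $I_z$. The set $I_0$ holds the eigenvalues that we do not trust. Keep the old frame and put

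$$
\bar x=\sum_{I_x}\lambda_jf_j+\sum_{I_0}\zeta f_j+\sum_{I_z}\frac{\zeta^2}{\omega_j}f_j,\qquad\bar z=\zeta^2\bar x^{-1}.\tag{11}
$$

Let $e_x$, $e_z$ and $e_0$ be the sums of the $f_j$ over the three sets. The trusted blocks of the new solution, relative to the old one, are

$$
u_1=P\Big(\sum_{I_x}\lambda_j^{-1/2}f_j\Big)x^*,\qquad v_1=P\Big(\sum_{I_z}\omega_j^{-1/2}f_j\Big)z^* .
$$

### Bounds on the Error of the Start

**Lemma 4.1** *If $w\succeq0$ and $f$ is an idempotent, then $\operatorname{tr}\big[(P(f)w)^{1/2}\big]\le\operatorname{tr}w^{1/2}$.*

**Proof:** By continuity we may assume $w\succ0$. Put $h=(P(f)w)^{1/2}$ and $a=S_f(w^{-1/2})$. The inverse of $a$ in $V_f$ is $a'=P(f)w^{1/2}$. Since $L(a)$ is positive semidefinite,

$$
(\operatorname{tr}h)^2=\langle h,L(a)a'\rangle^2\le\langle h,L(a)h\rangle\,\langle a',L(a)a'\rangle=\langle a,w\rangle\operatorname{tr}a' .
$$

By Lemma 2.1, $\langle a,w\rangle\le\langle w^{-1/2},w\rangle=\operatorname{tr}w^{1/2}$. Also $\operatorname{tr}a'=\langle f,w^{1/2}\rangle\le\operatorname{tr}w^{1/2}$. ∎

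**Proposition 4.1** *The start (11) satisfies*

$$
H^2\le|I_0|+\|u_1^{1/2}-e_x\|^2+\|v_1^{1/2}-e_z\|^2+\frac{\langle x^*,z^{\rm old}\rangle+\langle x^{\rm old},z^*\rangle}{\zeta^2}+\frac{\langle x^*+z^*,e_0\rangle}{\zeta}.\tag{12}
$$

**Proof:** By (A6), $p^{1/2}=u^{1/2}+v^{1/2}$. Hence

$$
H^2=r+\operatorname{tr}u+\operatorname{tr}v-2\operatorname{tr}u^{1/2}-2\operatorname{tr}v^{1/2}.
$$

By (A2), $P(e_x)u=u_1$. So $\operatorname{tr}u^{1/2}\ge\operatorname{tr}u_1^{1/2}$ by Lemma 4.1. Furthermore,

$$
\operatorname{tr}u=\operatorname{tr}u_1+\langle u,e_z\rangle+\langle u,e_0\rangle\le\operatorname{tr}u_1+\frac{\langle x^*,z^{\rm old}\rangle}{\zeta^2}+\frac{\langle x^*,e_0\rangle}{\zeta}.
$$

The corresponding estimates hold for $v$. Substitute them and use $r=|I_x|+|I_z|+|I_0|$. ∎

The last two terms of (12) can be made as small as we like by increasing $\zeta$. For a fixed absolute accuracy, this increases $\ell$ only logarithmically. The cost is therefore governed by the number of untrusted eigenvalues and by the relative change of the trusted blocks.

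We next express this in terms of the ordinary distance. Let $s_1\le\dots\le s_r$ be the eigenvalues of $x^{\rm old}+z^{\rm old}$. For $D>0$, define

$$
k=1+\max\{i\in\{0,\dots,r\}:\ s_1^2+\dots+s_i^2\le D^2\}.
$$

By (A5), $k-1$ is the largest number of zero eigenvalues of any element within distance $D$ of $x^{\rm old}+z^{\rm old}$.

**Theorem 4.1** *Suppose that the new problem has a solution with*

$$
\|x^*-x^{\rm old}\|^2+\|z^*-z^{\rm old}\|^2\le D^2 .
$$

*In (11), take $I_x=\{j:\lambda_j\ge\zeta\}$ and $I_z=\{j:\omega_j\ge\zeta\}$.*

*(a) For every $\zeta>0$, $\ H^2\le3|I_0|+2D^2/\zeta^2$.*

*(b) Let $0<\delta\le1$, and choose $\zeta=D/\sqrt k$ and $\epsilon=\delta/(3r)$. Then the algorithm stops after*

$$
O\big(\sqrt k\,\ln(3r/\delta)\big)
$$

*iterations, with an absolute constant. It returns an interior pair within distance $\delta D$ of $\mathcal F_0$, with gap at most $\delta D^2$.*

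**Proof:** We estimate the terms of (12). Since $|\sqrt w-1|\le|w-1|$ for real $w\ge0$, (A2) gives

$$
\|u_1^{1/2}-e_x\|\le\|u_1-e_x\|=\Big\|P\Big(\sum_{I_x}\lambda_j^{-1/2}f_j\Big)(x^*-x^{\rm old})\Big\|\le\frac{\|x^*-x^{\rm old}\|}{\zeta}.
$$

The same argument applies to $v_1$. So the second and third terms together contribute at most $D^2/\zeta^2$.

Both pairs are complementary, so

$$
\langle x^*,z^{\rm old}\rangle+\langle x^{\rm old},z^*\rangle=-\langle x^*-x^{\rm old},z^*-z^{\rm old}\rangle\le D^2/2 .
$$

Finally, $\lambda_j+\omega_j<\zeta$ on $I_0$. Therefore

$$
\frac{\langle x^*+z^*,e_0\rangle}{\zeta}\le|I_0|+\sqrt{2|I_0|}\,\frac D\zeta\le2|I_0|+\frac{D^2}{2\zeta^2}.
$$

Adding these estimates proves (a).

For (b), if $k\le r$ then $ks_k^2\ge s_1^2+\dots+s_k^2>D^2$, so $s_k>\zeta$. Hence $|I_0|\le k-1$, and this also holds when $k=r+1$. By (a), $H^2\le5k$. Theorem 3.1 now gives the iteration bound.

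In the old frame, each eigenvalue of $\bar x-x^{\rm old}$ and of $\bar z-z^{\rm old}$ lies in $[0,\zeta]$. So the start is within $D+\zeta\sqrt{2r}\le3rD$ of $\mathcal F_0$, and its gap is $r\zeta^2\le rD^2$. The accuracy claims follow from Theorem 3.1. ∎

If all $s_j$ exceed $D$, then $k=1$, however ill conditioned the constraints are. If $s_j\ge j/r$ for all $j$, then $\sqrt k=O(1+(rD)^{1/3})$. In every case $k\le r+1$.

## 5 Examples

We spell out the warm start bound for linear programming, and then give a semidefinite program on which the dependence on $\Psi$ is attained.

### 5.1 Linear Programming

Let $V=\mathbb R^r$, and suppose that the old solution is strictly complementary. Take $I_0=\emptyset$ and any $\zeta>0$ with $\zeta^2\ge\langle x^*,z^{\rm old}\rangle+\langle x^{\rm old},z^*\rangle$. Then (12) gives

$$
H^2\le1+\sum_{x_j^{\rm old}>0}\left(\sqrt{x_j^*/x_j^{\rm old}}-1\right)^2+\sum_{z_j^{\rm old}>0}\left(\sqrt{z_j^*/z_j^{\rm old}}-1\right)^2 .
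$$

A variable that does not move contributes nothing. One that drops to zero contributes $1$, and one that grows by a factor $R$ contributes at most $R$.

For instance, suppose that only $n_0$ of the positive variables change, and that none of them grows by more than a constant factor. Then $O(\sqrt{1+n_0}\,(\ell+1))$ iterations suffice, whatever the value of $r$.

### 5.2 Semidefinite Matrices of Order Two

For $M>0$, consider the following problem over symmetric $2\times2$ matrices:

$$
\min\{x_{22}:\ x_{11}=1,\ x_{12}=M,\ x\succeq0\}.
$$

Its solution is

$$
x^*=\begin{pmatrix}1&M\\M&M^2\end{pmatrix},\qquad z^*=\begin{pmatrix}M^2&-M\\-M&1\end{pmatrix}.
$$

Start from $\bar x=\bar z=e$. Then $p=(1+M^2)e$, so $\Psi\le2M^2$.

**Proposition 5.1** *For $\epsilon\le1/2$, the Largest Step Algorithm, applied directly to this problem, takes at least $M/3\ge\sqrt\Psi/5$ iterations.*

**Proof:** The set $\mathcal F_t$ is given by $x_{11}=1$, $x_{12}=(1-t)M$ and $z_{22}=1$. So every iterate has the form

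$$
x=\begin{pmatrix}1&\beta\\\beta&\beta^2+d\end{pmatrix},\qquad\beta=(1-t)M,\quad d>0 .
$$

The $(2,2)$ entry of $z=tx^{-1}$ is $t/d$. By Lemma 3.1, $1=\hat z_{22}\le1.1\,t/d$. Hence $d\le1.1$.

Let the next iterate be $x'$, with parameters $\beta'$ and $d'$. The proof of Lemma 3.1 shows that $e+d_x\preceq2e$, that is, $x'\preceq2x$. Testing this on the vector $(-\beta,1)^T$ gives

$$
(\beta'-\beta)^2+d'\le2d\le2.2 .
$$

So $\beta$ grows by less than $3/2$ per iteration. It must go from $0$ to at least $M/2$. ∎

Thus, for fixed $\epsilon$, the power of $\Psi$ in Theorem 3.1 cannot be lowered, even in rank two. On the same problem, Theorem 3.2 reaches any fixed accuracy in $O(\ln(2+M))$ iterations.

## 6 Conclusion

One path-following algorithm with commuting iterates serves for both cold and warm starts. Its iteration count is bounded in terms of the accuracy and the divergence between the start and a solution. The familiar factor $\sqrt r$ arises when no eigenvalue of the solution has been predicted.

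The bounds count Newton systems in exact arithmetic, and they measure accuracy by infeasibility and gap. They guarantee a linear rate, so they complement the local quadratic rate of [2]. They concern the additive update of Remark 3.1, and we make no claim for the exponential update of the original Q method.

## A Appendix

### A.1 Basics of Jordan Algebra

Facts (A1) and (A2) are from [7, Chapters II–IV].

**(A1)** The cone $Sq$ is self-dual. The operator $P(a)$ is self-adjoint and maps $Sq$ into itself. Also $P(a)e=a^2$ and $P(P(a)b)=P(a)P(b)P(a)$. For invertible $a$,

$$
P(a)^{-1}=P(a^{-1}),\qquad P(a)a^{-1}=a,\qquad\det(P(a)b)=(\det a)^2\det b .
$$

If $b$ is also invertible, then $(P(a)b)^{-1}=P(a^{-1})b^{-1}$. On $\operatorname{Int}Sq$, the gradient of $\ln\det a$ is $a^{-1}$, and the derivative of $a^{-1}$ is $-P(a)^{-1}$.

**(A2)** Let $a=\sum_ja_jf_j$ be a spectral decomposition. The Peirce spaces $V_{jk}$, $j\le k$, of this frame decompose $V$ orthogonally. On $V_{jk}$, the operators $L(a)$ and $P(a)$ multiply by $(a_j+a_k)/2$ and $a_ja_k$ respectively.

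For an idempotent $f$, $P(f)$ is the orthogonal projection onto $V_f$, which is a Euclidean Jordan algebra with identity $f$ and rank $\operatorname{tr}f$. This projection maps $\operatorname{Int}Sq$ into the interior of the cone of $V_f$. For $a\in V_f$, we have $P(a)=P(a)P(f)$.

**(A3)** Let $a\succ0$. The *eigenvalues of $b$ relative to $a$* are the roots of $\det(b-\lambda a)$. By (A1), they are the eigenvalues of $P(a^{-1/2})b$. They do not change when $P(g)$, with $g\succ0$, is applied to both $a$ and $b$. If $b\succ0$, they are also the eigenvalues of $P(b^{1/2})a^{-1}=(P(b^{-1/2})a)^{-1}$. By (A1) and (A2),

$$
\|P(g)h\|_{P(g)a}=\|h\|_a,\qquad\|h\|\le\lambda_{\max}(a)\,\|h\|_a .
$$

**(A4)** For $a,b\succ0$, we have $\ln\det a+\ln\det b\le\langle a,b\rangle-r$. This is the inequality $\ln w\le w-1$, summed over the eigenvalues of $P(a^{1/2})b$. In $V_f$ it holds with $\det_f$ and $\operatorname{tr}f$ in place of $\det$ and $r$.

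**(A5)** [4] Let $\lambda(a)$ list the eigenvalues of $a$ in decreasing order. Then $\langle a,b\rangle\le\lambda(a)^T\lambda(b)$. Equivalently, $\|\lambda(a)-\lambda(b)\|_2\le\|a-b\|$.

**(A6)** [2, Lemma 2.1] If $x,z\succeq0$ and $\langle x,z\rangle=0$, then $x$ and $z$ have a common Jordan frame. In this frame, corresponding eigenvalues have product zero.
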